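# Removing careless-responding bias by random item order: Sharp thresholds for linear factor models and implications for survey design

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias curves show how much careless responding can distort a correlation. We ask when survey design can remove the distortion. Attentive answers follow a linear factor model with $d\ge2$ traits and $J$ conditionally independent items. Each respondent reads an unobserved set of questionnaire positions and fills in the rest arbitrarily. This behavior may depend on the traits in any way, but not on the item order. The target is the trait correlation among readers, meaning those who read anything. Under a fixed order, one unread item per respondent can destroy identification. Under a random order, there is a sharp threshold. For almost every questionnaire with simple structure, at least three items per trait and $J\ge3d+6$, the correlation can be estimated at the root-$N$ rate, with unknown item parameters, if every reader reads at least $d+3$ items. With $d+2$ items, no randomization of the order guarantees identification. For long questionnaires with known, well-conditioned item parameters, we also determine the logarithm of the minimax sample size up to constant factors. At a fixed small error, this sample size stays bounded as $J$ grows exactly when readers read at least on the order of $\sqrt J$ items.

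## 1 Introduction

Welz et al. (2023) study how a small fraction of careless respondents can overturn the correlation between two scale scores. They ask how a questionnaire should be built to withstand this, and they recommend short scales with balanced wording. Their analysis concerns a given estimator, and respondents who are either fully attentive or fully careless. In practice, attention also fades within a questionnaire (Bowling et al., 2021) and is related to the traits being measured (Bowling et al., 2016). Every row of the data may then be contaminated, and even a perfect screening rule would leave a selected sample.

We study what the best item order and the best estimator can achieve in this situation. We assume a linear factor model with conditionally independent items, and carelessness that does not depend on the item order. The joint distribution of traits, attention patterns and careless answers is left unspecified.

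There are three findings. First, under rank conditions on the items, a random order removes the asymptotic bias once every reader reads $\nu+2$ items. Here $\nu$ is the largest number of items whose expected answers can coincide. Neither attention checks nor known item parameters are needed. Second, $\nu$ items never suffice, and for generic questionnaires with simple structure and enough items the threshold is exactly $d+3$. On a generic 50-item inventory of five traits, eight items suffice and seven do not. Third, for known and well-conditioned items, the cost in sample size has a second threshold, at about $\sqrt J$ items read.

## 2 Literature

### 2.1 Estimation under Careless Responding

Welz et al. (2023) work in the contamination model of Huber (1964). In the same model, Welz et al. (2024) reduce the bias of polychoric correlation by downweighting, and Kim (2026) proves consistency for a parametric model when contamination occupies few support points. Nakamura & Imai (2026) identify treatment effects among attentive respondents from three conditionally independent checks. In these papers, a respondent is either attentive or not.

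Partial carelessness is a form of cellwise contamination (Alqallaf et al., 2009). It has been treated by parametric mixtures (Ulitzsch et al., 2022) and by changepoint detection (Welz & Alfons, 2023). We know of no earlier identification threshold or minimax rate for trait correlations when partial carelessness is unmodeled and depends on the traits.

### 2.2 Related Techniques

The average careless answer enters our analysis like the random intercept of Maydeu-Olivares & Coffman (2006). Recovering a loading space from disjoint item sets goes back to Anderson & Rubin (1956). Lemma A.2 is an elementary statement about products of linear forms, whose general theory is in Ardila & Postnikov (2010).

Cube-root exponents, and their derivation by duality and complex analysis, are known from noisy population recovery (De et al., 2017; Polyanskiy et al., 2017). There, one known noise channel acts on all respondents. Here, both the amount and the form of the noise are unknown and vary with the traits. The polynomial approximation bounds behind Theorem 3 follow Buhrman et al. (1999) and Sherstov (2020).

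## 3 Methodology

### 3.1 Setup

We rescale the answer categories to a finite set $\mathcal S\subset[-1,1]$ that contains $\pm1$. There are $J$ items and $d\ge2$ traits. Item $j$ is shown at position $\pi(j)$. A *design* is a distribution of the permutation $\pi$, and *random order* is the uniform design.

**Assumption 1** (Respondents). *A respondent has a type $\tau=(\theta,A,z)$, consisting of traits $\theta\in\mathbb R^d$, a set $A\subseteq\{1,\dots,J\}$ of positions that are read, and careless answers $z\in\mathcal S^J$. Given $\tau$, the attentive answers $X_1,\dots,X_J\in\mathcal S$ are independent, with means*
$$g_j(\theta)=\mu_j+\lambda_j^\top\theta .$$
*The order $\pi$ is independent of $(\tau,X)$. We observe $N$ independent copies of $(\pi,W)$, where*
$$W_j=\begin{cases}X_j&\text{if }\pi(j)\in A,\\ z_{\pi(j)}&\text{otherwise.}\end{cases}$$

The components of $\tau$ may be arbitrarily dependent. This covers straightlining, fixed patterns, random and extreme responding, a late onset of carelessness, and repeated lapses.

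A *model* $G$ consists of the item parameters and the distribution of $(\tau,X)$. Put $n=|A|$ and $\bar\theta=(1,\theta^\top)^\top$, and call a respondent a *reader* if $n>0$. Define
$$M(G)=\mathbb E_G\big[\mathbb 1\{n>0\}\,\bar\theta\bar\theta^\top\big],\qquad T(G)=\operatorname{Cor}_G[\theta_1,\theta_2\mid n>0].$$
Let $\mathcal G_r$ be the class of models in which $M(G)$ is positive definite and every reader has $n\ge r$. The correlation $T(G)$ is a smooth function of $M(G)$. Any other pair of traits can be treated in the same way.

All readers count equally in $T(G)$, however little they read. If being a reader is independent of $\theta$, then $T(G)$ is the correlation in the whole population. Huber's model is the case $r=J$.

Let $\Lambda$ be the matrix with rows $\lambda_j^\top$, and let $V=(\mathbf 1,\mu,\Lambda)$, which has $d+2$ columns. We write $V_S$ for the rows in a set $S$, and $W_S=\prod_{j\in S}W_j$. A questionnaire has *simple structure* if every item has exactly one nonzero loading.

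### 3.2 Main Results

The following number determines how much carelessness a questionnaire tolerates.

**Definition 1** (Tie number). The tie number of a questionnaire is
$$\nu=\max_{\theta\in\mathbb R^d,\ \zeta\in\mathbb R}\#\{j:g_j(\theta)=\zeta\}.$$

It is the largest number of items on which an attentive respondent can resemble a straightliner in expectation. The maximum includes trait values outside the range of the rating scale.

We begin with known item parameters. All proofs are in Appendix A.

**Proposition 1.** *Suppose that $V$ has rank $d+2$ after deleting any one row, and let $\nu+2\le r\le J$. There is a matrix-valued polynomial $\Psi$, depending only on $V$ and $r$, such that under random order*
$$\mathbb E[\Psi(W)\mid\tau]=\mathbb 1\{n>0\}\,\bar\theta\bar\theta^\top$$
*for every type with $n=0$ or $n\ge r$.*

The sample mean of $\Psi(W)$ is therefore exactly unbiased for $M(G)$, although no answer is ever classified as careless.

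Unknown item parameters add a difficulty. Weak items that are read in full have the same product moments as stronger items that are read at random part of the time. We show that the absence of readers with $0<n<r$ resolves this ambiguity in a stable way. Write $s_{\min}(B)=\min_{\|x\|=1}\|Bx\|$.

**Assumption 2** (Regular models). *Fix a partition $R_1,R_2,R_3$ of the items. For each trait $i$, fix a set of items $Z_i$ and a marker item $j_i$. For $\kappa\ge1$ and $3\le r\le J$, the class $\mathcal G_r(\kappa)$ consists of the models in $\mathcal G_r$ such that:*

1. *The entries of $V$ lie in $[-\kappa,\kappa]$, and $s_{\min}(V_{R_k})\ge1/\kappa$ for $k=1,2,3$.*
2. *Trait $i$ has loading $0$ on the items in $Z_i$ and loading $1$ on item $j_i$. The matrix $V_{Z_i}$ without the column of trait $i$ has $s_{\min}\ge1/\kappa$.*
3. *For every set $S$ of $r-1$ items and all $\theta,\zeta$, we have $\sum_{j\in S}(g_j(\theta)-\zeta)^2\ge\kappa^{-2}$.*
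4. *The eigenvalues of $M(G)$ are at least $1/\kappa$.*

Conditions 1 and 2 are rank and rotation conditions of the kind used in confirmatory factor analysis, and they allow cross-loadings. Condition 3 holds for some $\kappa$ exactly when $r\ge\nu+2$.

**Theorem 1.** *Under random order, there is a constant $C=C(J,\kappa)$ such that all $G,G'\in\mathcal G_r(\kappa)$, whose item parameters may differ, satisfy*
$$|T(G)-T(G')|\le C\max_S\big|\mathbb E_G[W_S]-\mathbb E_{G'}[W_S]\big|.\tag{1}$$
*Moreover, there is an estimator $\widehat T_N$, depending only on the class $\mathcal G_r(\kappa)$, with the following property. If each observation comes from $G\in\mathcal G_r(\kappa)$ with probability $1-\varepsilon$ and from an arbitrary distribution otherwise, then*
$$\mathbb E\,|\widehat T_N-T(G)|\le C\,(N^{-1/2}+\varepsilon).\tag{2}$$

Careless responding within $\mathcal G_r(\kappa)$ thus causes no asymptotic bias, even if no respondent is fully attentive. The fraction $\varepsilon$ covers everyone else, such as fakers or readers of fewer than $r$ items.

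The next theorem shows that both the randomization and a lower bound on $r$ are needed, even for known items.

**Theorem 2.** *Fix item parameters with $|\mu_j|<1$ for all $j$, and let $1\le r\le J$. In each of the following cases, two models in $\mathcal G_r$ with these item parameters give the same distribution of $(\pi,W)$ and different values of $T$.*

- *(a) The order is fixed. If $r<J$, both models can be chosen so that every respondent reads $J-1$ items.*
- *(b) The design is arbitrary and $r\le\nu$.*
- *(c) The design is arbitrary, $r\le d+2$, the matrix $V$ has rank $d+2$, and the questionnaire has simple structure with at least three items per trait.*

For general regular questionnaires, the two theorems leave only the case $r=\nu+1$ open. For generic simple structure, they meet.

**Corollary 1.** *Consider simple structure with at least three items per trait, $J\ge3d+6$, and one loading per trait fixed at $1$. The sets in Assumption 2 can be chosen so that the following holds for Lebesgue-almost all item parameters with $\max_j|\mu_j|<1$.*

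- *If $d+3\le r\le J$, every model in $\mathcal G_r$ with these parameters lies in some $\mathcal G_r(\kappa)$. Under random order, $T$ is therefore identified among regular models and estimable at rate $N^{-1/2}$.*
- *If $r\le d+2$, then $T$ is not identified on $\mathcal G_r$ under any design, even when the item parameters are known.*

### 3.3 Results for Long Questionnaires

The constant in Theorem 1 may grow quickly with $J$. To compare short and long questionnaires, we need bounds that are uniform in $J$. We derive them for known item parameters.

**Assumption 3** (Calibrated items). *Let $\kappa\ge2$. The item parameters are known and satisfy $|\mu_j|+\|\lambda_j\|_1\le1$. For some integer $m$ with $3m\ge J/\kappa$, there are $3m$ disjoint groups $S$ of $d+2$ items, each with $s_{\min}(V_S)\ge1/\kappa$.*

Consider the models in $\mathcal G_r$ with these item parameters, with $\theta\in[-1,1]^d$, and with all eigenvalues of $M(G)$ at least $1/\kappa$. Let $N^*(\eta)$ be the smallest sample size at which some design and estimator have error at most $\eta$, with probability at least $3/4$, in every such model.

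**Theorem 3.** *Under Assumption 3, put $L=\log(1/\eta)$ and*
$$\Phi=\left(\frac{J\,L^4}{(r+L)^2}\right)^{1/3}.$$
*There are constants $c,C>0$, depending only on $d$ and $\kappa$, such that for all $2\le r\le J$ and $C\le L\le cJ$,*
$$c\max\{\eta^{-2},\,e^{c\Phi}\}\ \le\ N^*(\eta)\ \le\ C\,\eta^{-2}e^{C\Phi}.$$
*Random order attains the upper bound. In particular, $\log N^*(\eta)$ is of exact order $L+\Phi$.*

Theorem 3 does not involve the tie number. Under Assumption 3, reading two items already limits any failure of identification to an error that is exponentially small in $J$.

## 4 Evaluation at Various Designs

### 4.1 Choice of Items

Table 1 evaluates the thresholds for three questionnaires with simple structure among their substantive items.

| Questionnaire | $\nu$ | Identified if | Not identified if |
|---|---|---|---|
| Parallel items, $g_j(\theta)=\pm\theta_i$ | $J$ | never | $r\le J$ |
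| Balanced parallel items and $s$ attention checks | $J-s$ | $r\ge J-s+2$ | $r\le J-s$ |
| Generic items as in Corollary 1 | $d+1$ | $r\ge d+3$ | $r\le d+2$ |

Table 1: Identification of $T$ on $\mathcal G_r$ under random order, with known item parameters.

The first row is the factor-model version of the identically distributed items in Welz et al. (2023). All items tie at $\theta=0$, with or without negative wording, so the tie number is as large as possible.

In the second row, each trait has equally many items of either wording, and at least two of each. The checks have zero loadings and a common mean $\mu_0$ with $0<|\mu_0|<1$, and $2\le s\le J/3$. The largest tie at level zero has $J-s$ items, and any other has at most $s+(J-s)/2\le J-s$. A few checks therefore protect against only a few unread items.

In the third row, a reader may skip $J-d-3$ items. What provides this protection is variation among the items in their means and loadings.

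### 4.2 Questionnaire Length

Fix a small error $\eta$ and let $J$ grow under Assumption 3. By Theorem 3, $N^*(\eta)$ stays bounded if and only if $r/\sqrt J$ stays bounded away from zero. If $r$ is fixed, then $\log N^*(\eta)$ grows like $J^{1/3}$, which supports the preference of Welz et al. (2023) for short scales. If every reader reads a fixed share of the items, however small, a sufficiently long questionnaire needs only of order $\eta^{-2}$ respondents. This is the same order as if the traits were observed directly.

These conclusions depend on linear item means and conditional independence. Faking, and inattention triggered by the content of particular items, are covered only through the term $\varepsilon$ in (2). We have not extended the upper bound of Theorem 3 to unknown item parameters.

## A Proofs

### A.1 Useful Lemmata

For $0\le k\le J$, let
$$h_k(n)=\frac{n(n-1)\cdots(n-k+1)}{J(J-1)\cdots(J-k+1)}.$$
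Under random order, this is the probability that $k$ given items are all read.

Introduce variables $y=(b,p,u)\in\mathbb R\times\mathbb R\times\mathbb R^d$ and put $\bar u=(p,u^\top)^\top$. The entries of $Vy$ are the linear forms $\ell_j(y)=b+\mu_jp+\lambda_j^\top u$. A polynomial $\psi(W)$ is *multilinear* if it is a linear combination of the products $W_S$. Its *symbol* is the polynomial $\psi(Vy)$ in $y$. The first lemma shows that the mean of $\psi$ depends only on its symbol.

**Lemma A.1.** *Under random order, each type $\tau$ determines a linear functional $\mathcal L_\tau$ on polynomials in $y$ of degree at most $J$, not depending on $V$, such that*
$$\mathbb E[\psi(W)\mid\tau]=\mathcal L_\tau[\psi(Vy)]$$
*for all multilinear $\psi$. On monomials of degree $k$, it is bounded by $\max(1,\|\theta\|_\infty)^k$. If $F(p,u)$ is homogeneous of degree $k$, then*
$$\mathcal L_\tau[F]=h_k(n)F(1,\theta).\tag{A.1}$$

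*Proof.* For a position $t$, put $y^{(t)}=(0,1,\theta)$ if $t\in A$, and $y^{(t)}=(z_t,0,0)$ otherwise. For linear forms $f_1,\dots,f_k$, set
$$\mathcal L_\tau[f_1\cdots f_k]=\mathbb E_\pi\prod_{i=1}^kf_i\big(y^{(\pi(i))}\big).$$
The right side is symmetric and multilinear in the forms, so it defines a linear functional on homogeneous polynomials of degree $k$. We extend it additively across degrees.

Given $\tau$ and $\pi$, the $W_j$ are independent with means $\ell_j(y^{(\pi(j))})$. Hence $\mathbb E[W_S\mid\tau]=\mathcal L_\tau[\prod_{j\in S}\ell_j]$. The bound on monomials is immediate. For a monomial $F$ in $(p,u)$, the product above equals $F(1,\theta)$ if all $k$ positions are read, and is zero otherwise. This gives (A.1). □

**Lemma A.2.** *Under the assumptions of Proposition 1, put $D=J-r+2$. Every monomial in $(p,u)$ of total degree at most $D$ and of degree at most two in $u$ is the symbol of a multilinear polynomial. Under conditions 1 and 3 of Assumption 2, the coefficients of that polynomial can be bounded in terms of $J$ and $\kappa$.*

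*Proof.* Suppose that $\sum_{|S|=k}a_SW_S$ has symbol $F$, and let $x$ be a coordinate of $y$. If for each $S$ of size $k$ we can write $x=\sum_{j\notin S}\alpha^S_j\ell_j$, then
$$\sum_{|S|=k}\ \sum_{j\notin S}a_S\,\alpha_j^S\,W_{S\cup\{j\}}$$
is multilinear and has symbol $xF$.

For $k\le1$, the rank condition provides such a representation of every coordinate. Under condition 1, the complement of $S$ contains one of $R_1,R_2,R_3$, so we can take $\|\alpha^S\|\le\kappa$.

For $k\le D-1$, there is such a representation of $x=p$. Indeed, the complement of $S$ has at least $r-1>\nu$ items. On these items, the least-squares residual $e$ of $\mu$ on $(\mathbf 1,\Lambda)$ is therefore nonzero, and $\alpha^S=e/\|e\|^2$ works. Condition 3 gives $\|\alpha^S\|\le\kappa$.

Starting from the constant $1$, we multiply first by the required coordinates of $u$ and then repeatedly by $p$. □

**Lemma A.3.** *Under random order, for all $\alpha\in\mathbb R^J$,*
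$$\mathbb E\big[\exp\{\alpha^\top(W-\mathbb E[W\mid\tau])\}\mid\tau\big]\le\exp(8J\|\alpha\|_\infty^2).$$

*Proof.* We use the martingale argument of Maurey (1979), revealing $(\pi(j),X_j)$ for $j=1,\dots,J$ in turn. The continuations of two possible outcomes at step $j$ can be coupled by a transposition of positions, so that at most two answers differ. The martingale increments of $\alpha^\top W$ are thus bounded by $4\|\alpha\|_\infty$, and Hoeffding's lemma applies at each step. □

**Lemma A.4.** *A polynomial of degree at most $k$ that is bounded by $1$ on a real interval $I$ is bounded by $\exp\big(2k\sqrt{\operatorname{dist}(x,I)/|I|}\big)$ at every $x\in\mathbb C$.*

*Proof.* Take $I=[-1,1]$ and write $x=\cosh(s+i\phi)$ with $s\ge0$. Bernstein's ellipse inequality bounds the polynomial at $x$ by $e^{ks}$. The claim follows from
$$1+s^2/2\le\cosh s=\tfrac12(|x-1|+|x+1|)\le1+\operatorname{dist}(x,I).\qquad\square$$

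### A.2 Proof of Proposition 1

Draw $D=J-r+2$ of the $J$ positions without replacement, and let $H$ be the number of drawn positions that are read. Then $\mathbb E\binom Hk=\binom Dkh_k(n)$, and inclusion–exclusion gives
$$\begin{aligned}
w(n)&:=\mathbb P[H\ge2]=\sum_{k=2}^D(-1)^k(k-1)\binom Dkh_k(n),\\
v(n)&:=\mathbb P[H=1]=\sum_{k=1}^D(-1)^{k-1}k\binom Dkh_k(n).
\end{aligned}$$
Only $r-2$ positions are not drawn. Hence $w(n)=1$ and $v(n)=0$ for $n\ge r$. Also $w(0)=v(0)=0$, and $v(n)>0$ for $1\le n\le r-1$.

By Lemma A.2, there are multilinear $\Psi$ and $\chi$ with the respective symbols
$$\sum_{k=2}^D(-1)^k(k-1)\binom Dkp^{k-2}\,\bar u\bar u^\top\qquad\text{and}\qquad\sum_{k=1}^D(-1)^{k-1}k\binom Dkp^k .$$
Equation (A.1) yields
$$\mathbb E[\Psi\mid\tau]=w(n)\,\bar\theta\bar\theta^\top,\qquad\mathbb E[\chi\mid\tau]=v(n).\tag{A.2}$$
The first identity proves the proposition. The second is needed for Theorem 1. □

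### A.3 Proof of Theorem 1

Let $\delta$ be the maximum in (1). Primes refer to $G'$, and all implied constants depend only on $J$ and $\kappa$. Since $V(0,1,\theta)=g(\theta)\in[-1,1]^J$, condition 1 gives $\|\theta\|\le\kappa\sqrt J$ almost surely in both models. Condition 4 gives $1/\kappa\le\mathbb E[n]\le J$. Exchanging the models if necessary, we may assume that
$$t:=\mathbb E[n]/\mathbb E'[n]\in[1/(\kappa J),\,1].$$

**Step 1: The item parameters.** Let $\alpha\in\ker V^\top$ vanish on $R_3$. Since $V$ and $V'$ share their first column, $V'^\top\alpha=(0,x)$ for some $x\in\mathbb R^{d+1}$. Choose $\beta$ supported on $R_3$ with $V'^\top\beta=(0,x)$ and $\|\beta\|\le\kappa\|x\|$.

The polynomial $(\alpha^\top W)(\beta^\top W)$ is multilinear. Its symbol under $V$ is zero, so its mean under $G$ is zero. By (A.1), its mean under $G'$ is
$$x^\top\mathbb E'[h_2(n)\bar\theta\bar\theta^\top]\,x\ \ge\ \|x\|^2/(\kappa J^2).$$
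The two means differ by at most $\delta\|\alpha\|_1\|\beta\|_1$. Therefore
$$\|V'^\top\alpha\|=O(\delta)\|\alpha\|.\tag{A.3}$$
The same argument applies if $\alpha$ vanishes on $R_2$.

Now take any $\alpha\in\ker V^\top$. By condition 1, we can set its entries on $R_3$ to zero and adjust those on $R_1$ to obtain another kernel vector, of norm $O(\|\alpha\|)$. The difference of the two vanishes on $R_2$. Hence (A.3) holds on all of $\ker V^\top$, which means that $V'=V\Gamma+O(\delta)$ for a bounded matrix $\Gamma$.

Consider the column of $\Gamma$ that belongs to trait $i$. On the rows $Z_i$, condition 2 shows that all its entries except the diagonal one are $O(\delta)$. Row $j_i$ then shows that the diagonal entry is $1+O(\delta)$. Thus, for bounded $a,t_0\in\mathbb R$ and $\xi\in\mathbb R^d$,
$$\Lambda'=\Lambda+O(\delta),\qquad\mu'=a\mathbf 1+t_0\mu+\Lambda\xi+O(\delta).$$

**Step 2: The remaining scale acts by thinning.** Up to coefficients of size $O(\delta)$, we have $V'y=V(b+ap,\ t_0p,\ u+\xi p)$. Let $\psi$ be multilinear with bounded coefficients, and suppose that its symbol under $V$ is a homogeneous polynomial $F(p,u)$ of degree $k$. Lemma A.1 gives
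$$\mathbb E'[\psi]=\mathbb E'[h_k(n)F(t_0,\theta+\xi)]+O(\delta).$$
Also $\mathbb E[\psi]=\mathbb E'[\psi]+O(\delta)$. Taking $F=p$ shows that $t_0=t+O(\delta)$.

Under $G'$, put $\theta_*=(\theta+\xi)/t$, and draw $n_*$ from the binomial distribution $\mathrm{Bin}(n,t)$ given $\tau$. Since $\mathbb E'[h_k(n_*)\mid\tau]=t^kh_k(n)$, homogeneity gives
$$\mathbb E[\psi]=\mathbb E'[h_k(n_*)F(1,\theta_*)]+O(\delta).$$
Apply this to the homogeneous parts of the polynomials $\Psi$ and $\chi$ built from $V$. Their coefficients are bounded by Lemma A.2. Together with (A.2), we obtain
$$M(G)=\mathbb E'[w(n_*)\bar\theta_*\bar\theta_*^\top]+O(\delta),\qquad0=\mathbb E'[v(n_*)]+O(\delta).\tag{A.4}$$

**Step 3: Thinning loses almost no reader.** The function $v$ is nonnegative, and it is positive on $\{1,\dots,r-1\}$. The second equation in (A.4) therefore gives $\mathbb P'[0<n_*<r]=O(\delta)$. Because $(1-t)^n\le n(1-t)^{n-1}$ for $n\ge1$, we also have
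$$\mathbb P'[n>0,\ n_*=0]\le\mathbb P'[n_*=1]/t=O(\delta).$$
Outside these two events, $w(n_*)=\mathbb 1\{n>0\}$. Hence
$$M(G)=\mathbb E'[\mathbb 1\{n>0\}\bar\theta_*\bar\theta_*^\top]+O(\delta).$$
The expectation on the right has correlation $T(G')$, because $\theta_*$ is a shifted positive multiple of $\theta$. By condition 4, the correlation is uniformly Lipschitz near $M(G)$. This proves (1) for small $\delta$. For other $\delta$, it follows from $|T|\le1$.

**Step 4: The estimator.** Fix a countable subset of $\mathcal G_r(\kappa)$ whose moment vectors $(\mathbb E[W_S])_S$ are dense among those of the class. Choose $\widehat G$ from it so as to minimize, to within $1/N$, the maximum distance to the sample moments. Put $\widehat T_N=T(\widehat G)$.

Let $\Delta$ be the maximum distance between the sample moments and those of $G$. Then $\mathbb E[\Delta]\le2\varepsilon+2^JN^{-1/2}$, and the moments of $\widehat G$ and $G$ differ by at most $2\Delta+1/N$. Inequality (2) now follows from (1). □

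### A.4 Proof of Theorem 2

**Reduction.** The set $\Theta=\{\theta:\max_j|g_j(\theta)|<1\}$ is open and nonempty. Throughout, attentive answers take the values $\pm1$, so their distribution is determined by $\theta$.

The pairs of mean and covariance of finitely supported distributions on $\Theta$ form a set with nonempty interior. Fix an interior pair with correlation $\rho\ne0$ between the first two traits. Let $\tilde\theta_1,\tilde\theta_2$ be the corresponding standardized coordinates. The influence function of the correlation is (Devlin et al., 1975)
$$f(\theta)=\tilde\theta_1\tilde\theta_2-\tfrac\rho2\big(\tilde\theta_1^2+\tilde\theta_2^2\big).$$
By moving the mean slightly, we can make $f$ nonzero at any one prescribed point.

In each case we specify a family of type distributions $\omega$. Each has a fixed $\theta\in\Theta$, a fixed admissible $n$, and an answer distribution $P_\omega$ on $\{\pm1\}^J$ that does not depend on $\pi$. We will show that no function $\psi$ satisfies
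$$\mathbb E_\omega[\psi(W)]=\mathbb 1\{n>0\}f(\theta)\quad\text{for all }\omega.\tag{A.5}$$

This suffices, for the following reason. The right side of (A.5) is then outside the span of the finitely many functions $\omega\mapsto P_\omega(\{x\})$, $x\in\{\pm1\}^J$. So there is a finitely supported signed measure $\sigma$ with
$$\sum_\omega\sigma(\omega)P_\omega=0,\qquad\sum_\omega\sigma(\omega)\mathbb 1\{n>0\}f(\theta)\ne0 .$$
The first equation implies that $\sigma$ has total mass zero. Since the chosen moments are interior, some finite mixture $G_0$ of the $\omega$ charges the whole support of $\sigma$ and has these moments among its readers. For small $|s|$, the mixtures $G_0+s\sigma$ lie in $\mathcal G_r$ and give the same distribution of the data. The derivative of $T(G_0+s\sigma)$ at zero is the second sum divided by $\mathbb P_{G_0}[n>0]$, which is nonzero.

Suppose now that (A.5) holds, and identify $\psi$ with its multilinear extension to $\mathbb R^J$.

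**Case (a).** If $r<J$, let $\omega$ specify $\theta$, one unread item $j$, and its careless answer $\pm1$. Comparing the two careless answers in (A.5) gives $\partial_j\psi(g(\theta))=0$ for every $j$. It then also gives $\psi(g(\theta))=f(\theta)$. By the chain rule, $f$ is constant, a contradiction.

If $r=J$, use full readers together with non-readers who give any fixed answer vector. The non-readers force $\psi=0$, and hence $f=0$, again a contradiction.

**Case (b).** Let $\omega=(\theta,n,\zeta)$ with $n\in\{0,r,\dots,J\}$ and $|\zeta|<1$. The set $A$ is uniform among sets of size $n$, and the careless answers are independent signs with mean $\zeta$. Then $W$ is independent of $\pi$ under every design. Expanding $\psi(x)=\sum_S\psi_S(\zeta)\prod_{j\in S}(x_j-\zeta)$ gives
$$\varphi(\theta,n,\zeta):=\mathbb E_\omega[\psi(W)]=\sum_S\psi_S(\zeta)\,h_{|S|}(n)\prod_{j\in S}(g_j(\theta)-\zeta).\tag{A.6}$$
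This is a polynomial, so (A.5) extends to all real $\theta$ and $\zeta$.

Let $(\theta^*,\zeta^*)$ be a tie of $\nu$ items. At this point, only sets $S$ that avoid the tied items contribute to (A.6). Hence $\varphi(\theta^*,\cdot,\zeta^*)$ has degree at most $J-\nu$. If $r\le\nu$, it equals $f(\theta^*)$ at $J-\nu+1$ or more points and is therefore constant. It also vanishes at $n=0$. This is a contradiction once $f$ is chosen with $f(\theta^*)\neq0$.

**Case (c).** Since $V$ has full column rank, $\mathbf 1$ is not in the column space of $\Lambda$. So some trait $i$ has two items with different loadings, and these tie at some level $\zeta^*$. We can choose each other trait so that any one of its items also has mean $\zeta^*$. Thus $\nu\ge d+1$. If $\nu\ge d+2$, case (b) applies. As the classes $\mathcal G_r$ are nested, it remains to treat $\nu=d+1$ and $r=\nu+1$.

At a tie $(\theta^*,\zeta^*)$ of $\nu$ items, the values at $n=0,\nu+1,\dots,J$ determine the polynomial in $n$:
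$$\varphi(\theta^*,n,\zeta^*)=f(\theta^*)\left(1-\binom{J-n}{J-\nu}\Big/\binom J{J-\nu}\right).$$
In particular, $\varphi(\theta^*,1,\zeta^*)=(1-\nu/J)f(\theta^*)$, where $\nu<J$.

Choose a trait $i'\in\{1,2\}$ other than $i$. Letting three of its items join the tie in turn gives three points $\theta^*$ that differ only in coordinate $i'$. They are distinct, since otherwise $d+2$ items would tie. By (A.6), $\varphi(\theta,1,\zeta^*)$ is affine in $\theta$. Hence the coefficient of $\theta_{i'}^2$ in $f$ is zero, which contradicts $\rho\ne0$. □

### A.5 Proof of Corollary 1

Represent each item by the point in the plane whose coordinates are its loading and $\mu_j$. Items of one trait tie at level $\zeta$ exactly when their points lie on a line with intercept $\zeta$. Outside a null set of parameters:

- the loadings within each trait are nonzero and distinct;
- no three points of one trait are collinear;
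- lines through pairs of points belonging to different traits have different intercepts.

A tie then contains two items of at most one trait and at most one item of every other trait. Hence $\nu=d+1$.

Choose $R_1,R_2,R_3$ so that each has at least $d+2$ items and includes every trait. On each of these sets, $(\mathbf 1,\Lambda)$ has rank $d+1$, because some trait has two different loadings there. The vector $\mu$ is outside its column space, because the set has more than $\nu$ items. This gives the ranks in condition 1.

Let $Z_i$ consist of all items of the other traits. It contains three non-collinear points of each such trait, which gives the rank in condition 2. For $r\ge d+3$, all four conditions therefore hold with $\kappa$ large enough, and Theorem 1 applies. For $r\le d+2$, Theorem 2(c) applies. □

### A.6 Proof of Theorem 3: Upper Bound

Constants depend only on $d$ and $\kappa$. We may assume $1\le L\le J$.

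**Step 1: A weight of low degree.** Put $a=\max(r-1,\lceil L\rceil)$, so that $(r+L)/3\le a\le J$. Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$, and set
$$f_0(x)=\frac{\mathrm{Ch}_k(1+(a-x)/J)}{\mathrm{Ch}_k(1+a/J)},\qquad k=\big\lceil6L\sqrt{J/a}\,\big\rceil .$$
For $0\le s\le1$, we have $\mathrm{Ch}_k(1+s)\ge\frac12e^{k\sqrt s/2}$. Hence $f_0(0)=1$, $|f_0|\le1$ on $[0,J]$, and $|f_0|\le\eta^2$ on $[a,J]$.

If $a=r-1$, let $f=f_0$. Otherwise $a\le2L$, and we let
$$f(x)=f_0(x)\prod_{i=1}^{a-1}\mathrm{Ch}_{k_i}\!\Big(1-\frac xi\Big(1-\cos\frac{\pi}{2k_i}\Big)\Big),\qquad k_i=\big\lceil\sqrt{J/i}\,\big\rceil,$$
where $\pi$ denotes the usual constant. The $i$th factor equals $1$ at zero, vanishes at $i$, and is bounded by $1$ on $[0,J]$. The added degree is at most $4\sqrt{Ja}\le8L\sqrt{J/a}$.

In both cases, $|f|\le\eta^2$ at all integers from $r-1$ to $J$. The polynomial $\tilde w(n)=(1-f(n))(1-f(n-1))$ therefore satisfies
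$$\tilde w(0)=\tilde w(1)=0,\qquad|\tilde w|\le4\ \text{ on }\{0,\dots,J\},\qquad|\tilde w-1|\le3\eta^2\ \text{ on }\{r,\dots,J\}.$$
Its degree $D$ is at most $CL\sqrt{J/(r+L)}$. Thus $(D^4/J)^{1/3}\le C\Phi$. Also $D\le C\sqrt{JL}\le m$ when $L\le cJ$.

Write $\tilde w=\sum_{k=0}^{D-2}q_kh_{k+2}$ and $q(x)=\sum_kq_kx^k$. Since $x^2q(x)=\mathbb E[\tilde w(\mathrm{Bin}(J,x))]$, we have
$$|x^2q(x)|\le4\quad\text{on }[0,1].\tag{A.7}$$

**Step 2: The statistic.** For the $i$th group $S$ in Assumption 3, apply $V_S^{-1}$ to the vector of its answers and call the result $(B_i,P_i,U_i)$. This vector is bounded and has symbol $(b,p,u)$. Let $Y'$ and $Y''$ be the averages of $(P_i,U_i)$ over the second and the third batch of $m$ groups. With $e_k$ the elementary symmetric polynomial of degree $k$, define
$$Q=\sum_kq_k\frac{e_k(P_1,\dots,P_m)}{\binom mk},\qquad\widetilde\Psi=\frac Q2\big(Y'Y''^\top+Y''Y'^\top\big).$$
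The statistic $\widetilde\Psi$ is multilinear with symbol $q(p)\bar u\bar u^\top$. By (A.1), $\mathbb E[\widetilde\Psi\mid\tau]=\tilde w(n)\bar\theta\bar\theta^\top$. Its bias for $M(G)$ is therefore $O(\eta^2)$.

**Step 3: The variance.** Fix $\tau$ and put $x=n/J=\mathbb E[P_i\mid\tau]$. In this step, $\|\cdot\|_s$ is the conditional $L^s$ norm. We have the expansion
$$Q=\sum_k\frac{q^{(k)}(x)}{k!}\,E_k,\qquad E_k=\frac{e_k(P_1-x,\dots,P_m-x)}{\binom mk}.\tag{A.8}$$
Indeed, both sides are symmetric and multilinear in the $P_i$, and they agree when all $P_i$ are equal.

For complex $\xi$, we have $|1+\xi|\le\exp(\operatorname{Re}\xi+|\xi|^2/2)$. Together with Lemma A.3, this gives
$$\Big\|\prod_{i=1}^m\big(1+\xi(P_i-x)\big)\Big\|_4\le\exp(CJ|\xi|^2).$$
Extract the coefficient of $\xi^k$ by Cauchy's formula on the circle $|\xi|=\sqrt{k/J}$, and use $\binom mk\ge(m/k)^k$. For some $C_1\ge1$ and all $k\ge1$, we obtain
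$$\|E_k\|_4\le\big(C_1\sqrt{k/J}\big)^k.\tag{A.9}$$

Next, for $s>0$, take the circle around $x$ of radius $s$ if $x\ge2s$, and of radius $3s$ otherwise. Its points have modulus at least $(x+s)/3$ and lie within $3s$ of $[0,1]$. By (A.7), Lemma A.4 and Cauchy's estimate,
$$\frac{|q^{(k)}(x)|}{k!}\le\frac{36\,e^{2D\sqrt{3s}}}{(x+s)^2\,s^k}.\tag{A.10}$$
Insert (A.9) and (A.10) into (A.8), using $s=eC_1\sqrt{(k+1)/J}$ in the $k$th term. This yields
$$\|Q\|_4\le\frac{36}{(x+J^{-1/2})^2}\sum_{k\ge0}\exp\Big(-k+CD\Big(\frac{k+1}J\Big)^{1/4}\Big)\le\frac{Ce^{C\Phi}}{(x+J^{-1/2})^2}.$$
The last step uses Young's inequality in the form $CD((k+1)/J)^{1/4}\le(k+1)/2+C'(D^4/J)^{1/3}$.

The vectors $Y'$ and $Y''$ have conditional mean $x\bar\theta$, and their coefficients in $W$ are $O(1/J)$. By Lemma A.3, their entries have $L^8$ norm at most $C(x+J^{-1/2})$. Hölder's inequality now bounds the $L^2$ norm of every entry of $\widetilde\Psi$ by $Ce^{C\Phi}$, uniformly in $\tau$.

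**Step 4: Conclusion.** The sample mean $\widehat M$ of $\widetilde\Psi$ satisfies
$$\mathbb E\|\widehat M-M(G)\|\le C\eta^2+Ce^{C\Phi}N^{-1/2}.$$
Estimate $T(G)$ by the correlation computed from $\widehat M$, or by zero if $\widehat M$ is not positive definite. The correlation is uniformly Lipschitz near $M(G)$. For $L$ sufficiently large, Markov's inequality gives the upper bound. □

### A.7 Proof of Theorem 3: Lower Bound

Let $F_\rho$ be the distribution on $\{\pm1\}^d$ with probabilities $2^{-d}(1+\rho\,\theta_1\theta_2)$. Attentive answers again take the values $\pm1$. Fully attentive populations with trait distributions $F_{2\eta}$ and $F_{-2\eta}$ have Kullback–Leibler divergence $O(\eta^2)$. Hence $N^*(\eta)\ge c\eta^{-2}$.

Let $\gamma\le1/4$ be a small absolute constant, to be chosen below. If $\Phi\le8L/\gamma$, the bound just proved implies the claim. Assume therefore that $x:=\Phi/L>8/\gamma$, and put
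$$k=\lceil\gamma\Phi\rceil,\qquad n_1=\big\lfloor\sqrt{kJ}/4\big\rfloor .$$
Since $J=x^3(r+L)^2/L$, we have $k\le2\gamma xL$ and $n_1\ge\sqrt\gamma\,x^2(r+L)/8$. Also $k\le\Phi\le J$. It follows that
$$2\max(r,k)\le n_1\le J,\qquad\frac{k^2}{n_1}\le\frac{32\gamma^{3/2}L^2}{r+L}.\tag{A.11}$$

**Step 1: A signed measure on the number of items read.** Let $\Delta$ be the minimum of $\max_{n\in\{r,\dots,n_1\}}|f(n)|$ over real polynomials $f$ of degree at most $k$ with $f(0)=1$.

We use the following theorem of Coppersmith & Rivlin (1992). There are absolute constants $a_0,b_0$ such that a polynomial of degree at most $k\le s$ that is bounded by $1$ at $s+1$ consecutive integers is bounded by $a_0e^{b_0k^2/s}$ on the interval they span.

Apply it with $s=n_1-r\ge n_1/2$, and then apply Lemma A.4 at the point zero. We get
$$1\le\Delta\,a_0\exp\Big(2b_0k^2/n_1+2k\sqrt{2r/n_1}\Big).$$
By (A.11), the exponent is at most $L/2$ for small $\gamma$. Hence $\Delta>2\eta$ once $L$ is large enough.

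The number $\Delta$ is the uniform distance on $\{r,\dots,n_1\}$ from the constant $1$ to the span of $h_1,\dots,h_k$. By duality, there is a signed measure $\sigma$ on this set with
$$\sum_n|\sigma(n)|=1,\qquad\sum_n\sigma(n)=\Delta,\qquad\sum_n\sigma(n)h_s(n)=0\quad(1\le s\le k).$$

**Step 2: Two models.** Define $G_+$ and $G_-$ as follows. Draw $n$ from $|\sigma|$, draw $A$ uniformly among sets of size $n$, and let the careless answers be independent fair signs. Under $G_\pm$, draw $\theta$ from $F_\rho$ with $\rho=\pm\frac12\operatorname{sign}\sigma(n)$. Both models are admissible, since the eigenvalues of $M(G_\pm)$ are at least $1/2$. Their correlations are $\pm\Delta/2$, which differ by more than $2\eta$.

Under every design, $W$ is independent of $\pi$ in both models, and
$$\mathbb E_+[W_S]-\mathbb E_-[W_S]=\sum_n\sigma(n)h_{|S|}(n)\int\prod_{j\in S}g_j\ \mathrm d(F_{1/2}-F_{-1/2}).$$
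This vanishes for $|S|\le k$ and is bounded in absolute value by $2(n_1/J)^{|S|}$ otherwise. Let $P_\pm$ be the two distributions of $W$. By the Cauchy–Schwarz inequality and Parseval's identity on $\{\pm1\}^J$,
$$\|P_+-P_-\|_1^2\le4\sum_{s>k}\binom Js\Big(\frac{n_1}J\Big)^{2s}\le4\sum_{s>k}\Big(\frac{e\,n_1^2}{sJ}\Big)^s\le4\sum_{s>k}\Big(\frac e{16}\Big)^s\le4^{-k}.$$

The total variation distance between the two samples is thus at most $N2^{-k-1}$. An estimator that has error at most $\eta$ with probability $3/4$ in both models requires this distance to be at least $1/2$. Therefore $N^*(\eta)\ge2^k\ge2^{\gamma\Phi}$. □
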